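# The Effective Bandwidth of a Flow after a Long Tandem of Many-Channel Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end analysis often treats the effective bandwidth of a flow as invariant along its path. We compute what a long path does to it. Time is slotted, and the service of each node in each slot is a sum of $n$ i.i.d. nonconstant channels with all exponential moments finite. The input is any stationary flow that is exponentially concentrated about a rate $n\lambda$ strictly between the minimum and mean service rates. It is observed for $t$ slots after about $te^{nR}$ nodes, where $R$ exceeds an explicit threshold. As $t\to\infty$ and then $n\to\infty$, its effective bandwidth per channel converges to a limit that depends on the input only through $\lambda$. The limit equals $\lambda$ on a whole interval and then follows an explicit differential equation. Consequently, the conjecture of Ganesh, O'Connell and Prabhakar on the rate functions of queueing fixed points fails for every such channel law, Poisson included, when $n$ is large.

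## I. Introduction

Effective bandwidth [1] summarizes the burstiness of a flow in one function, and stochastic network calculus turns this function into bounds on backlog and delay. In a network, one also needs the effective bandwidth of a flow that has already crossed some nodes. Angrishi and Killat [2], who study a discrete-time tandem with independent service increments, use the ingress value at every node and appeal to its approximate invariance. (Bouillard [3] has pointed out that the multi-node argument of [2] is not sound. Nothing below depends on it.)

Invariance is well supported when the number of nodes is fixed, both for large buffers [4] and for many sources [5]. For random service, Ganesh, O'Connell and Prabhakar [6] showed that a node leaves the rate function of exponentially tilted service unchanged; see also [7]. They also constructed *fixed points*, which are stationary flows whose whole law is preserved, and conjectured that these have the tilted rate functions. This is true in the solvable Bernoulli–geometric and Bernoulli–exponential cases [8]. We know of no calculation of the effective bandwidth delivered by a long tandem outside such cases.

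In this paper, we let the number of nodes grow with the observation time and find the exact limit for nodes with many channels. The flow forgets its original effective bandwidth, even the tilted one. The reason is that a long stretch of nodes contains a slow node in every slot, and so acts as a rate limiter. The result disproves the conjecture of [6].

We borrow path counting from [9], martingale concentration from first-passage percolation [10], and the averaging construction of fixed points from [6], [11]. The two cases in (6) below are the freezing transition of the random energy model [12]. Section II describes the model, Section III states and proves the results, and Section IV concludes.

## II. Notation and Assumptions

Time is indexed by $\mathbb Z$. For a cumulative process $F$, write $F(s,t)=F(t)-F(s)$. In each slot, each node offers the sum of $n$ copies of a nonconstant random variable $\xi\ge0$. All copies are independent, and $S_h$ is the cumulative service of node $h$. We assume that
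$$\psi(\theta)=\log E[e^{-\theta\xi}]$$
is finite for all real $\theta$. The effective capacity per channel is $-\psi(\theta)/\theta$.

Let $\mu=E\xi$, $\xi_0=\operatorname{ess\,inf}\xi$ and $I(y)=\sup_\theta\{-\theta y-\psi(\theta)\}$. For $y\in(\xi_0,\mu)$, define $b(y)>0$ by $-\psi'(b(y))=y$. Then
$$I(y)=-b(y)y-\psi(b(y)),\qquad I'(y)=-b(y).$$
We write $I^{-1}$ for the inverse of $I$ on $(\xi_0,\mu]$. Throughout, we fix
$$\lambda\in(\xi_0,\mu),\qquad a=b(\lambda),\qquad R>I(\lambda).$$

For each $n$, the input $A$ has stationary nonnegative increments and is independent of the service. We assume that, for every $\epsilon>0$,
$$\limsup_{n\to\infty}\limsup_{t\to\infty}\frac1{nt}\log P\{|A(0,t)-n\lambda t|>\epsilon nt\}<0. \tag{1}$$
This holds for a constant-rate flow, and for a sum of $n$ independent copies of a flow with i.i.d. light-tailed increments of mean $\lambda$. One example is the service process with its increments tilted by $e^{-as}$. For that flow, $A(0,t)/(nt)$ has the *tilted rate function* $n[I(x)+ax+\psi(a)]$.

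The departures are $D_0=A$ and
$$D_h(t)=\min_{u\le t}\{D_{h-1}(u)+S_h(u,t)\}.$$
For large $n$, (1) makes every node stable, so the minima are attained and the increments are stationary [13]. Also,
$$0\le D_h(s,t)\le S_h(s,t). \tag{2}$$
The flow $A$ is a fixed point if the increments of $D_1$ and $A$ have the same law.

A *block* is a set of $J$ consecutive nodes. Its input $F$ and output $D$ satisfy
$$D(t)=\min_{u\le t}\{F(u)+T(u,t)\}, \tag{3}$$
where $T$ is the min-plus convolution of its service processes. Thus $T(u,t)$ is the least total service of a *path*, which selects one node in each slot of $(u,t]$, in nondecreasing order. Put $M_y=\lceil e^{nI(y)}\rceil$. We say that the block has *level* $y\in(\xi_0,\mu)$ and integer *scale* $v$ if $vM_y/2\le J\le vM_y$.

Call $H$ *$r$-admissible* if $|n^{-1}\log(H/t)-R|\le r$. The upper exponent of a quantity $f(n,t,H)\ge0$ is
$$\overline{\mathsf e}[f]=\lim_{r\downarrow0}\limsup_{n\to\infty}\limsup_{t\to\infty}\max_{H\ r\text{-admissible}}\frac{\log f}{nt}.$$
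The lower exponent $\underline{\mathsf e}[f]$ is defined with $\liminf$ and $\min$. Let $\overline\Lambda(\theta)$ and $\underline\Lambda(\theta)$ be the two exponents of $E[e^{\theta D_H(0,t)}]$. The function $\overline\Lambda$ is convex.

Suppose we multiply $t$ by a factor in a fixed compact subset of $(0,\infty)$, or remove $O(te^{nR'})$ nodes with $R'<R$. For small $r$ and large $n$, an $r$-admissible length stays $2r$-admissible. Estimates of exponents therefore apply uniformly after such changes, and we use this without comment. The constants $c,C>0$ do not depend on $n,t,H$.

## III. Effective Bandwidth at the Egress

Consider the initial value problem
$$\Lambda'(\theta)=I^{-1}\big(-\Lambda(\theta)-\psi(\theta)\big),\qquad \Lambda(a)=a\lambda. \tag{4}$$
Its right side is smooth while $y=\Lambda'$ lies in $(\xi_0,\mu)$. We have $y(a)=\lambda$ and
$$b(y)\,y'=y+\psi'(\theta). \tag{5}$$
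The function $w=y+\psi'$ satisfies $w(a)=0$ and $w'=w/b(y)+\psi''$, so $w$ and $y$ increase. Hence $\Lambda+\psi\ge\lambda\theta+\psi(\theta)$, and the right side tends to infinity because $\lambda>\xi_0$. The solution therefore continues up to a finite $\theta^*>a$, at which $\Lambda'=\mu$ and $\Lambda+\psi=0$.

**Theorem III.1.** *Under the assumptions of Section II, $\overline\Lambda=\underline\Lambda=\Lambda$ on $\mathbb R$, where*
$$\Lambda(\theta)=\begin{cases}
\psi(-\theta)+I(\lambda), & \theta\le-a,\\
\lambda\theta, & -a\le\theta\le a,\\
\text{the solution of (4)}, & a\le\theta\le\theta^*,\\
\Lambda(\theta^*)+\psi(\theta^*-\theta), & \theta\ge\theta^*.
\end{cases}$$

The limiting effective bandwidth per channel is $\Lambda(\theta)/\theta$. It equals the mean rate up to $a$, and meets the effective capacity at $\theta^*$. The effective bandwidth of the tilted flow is strictly increasing and meets the effective capacity already at $a$.

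**Corollary III.1.** *Let $\xi$ and $\lambda$ be as in Section II.*

1. *For all large $n$, there is a fixed point whose long-run rate is almost surely a constant $n\lambda_n$, with $\lambda_n\to\lambda$.*
2. *For any sequence $\lambda_n\to\lambda$ and all large $n$, no fixed point satisfies a large deviation principle with the tilted rate function of mean $n\lambda_n$.*

The proof compares the flow at the egress with the flow one block upstream. The first lemma shows that a block of level $y$ behaves like a server of rate $ny$. For $\theta>0$, define
$$G(\theta,y)=\begin{cases}-\theta y,&\theta\le b(y),\\ \psi(\theta)+I(y),&\theta\ge b(y).\end{cases} \tag{6}$$
In both cases $G(\theta,y)\le\psi(\theta)+I(y)$.

**Lemma III.1.** *For a block of $J$ nodes, let $m(u)=E[T(0,u)]$.*

1. *The function $m$ is convex. For $s'\le s\le t\le t'$,*
$$T(s',t')-T(s',t)\ge T(s,t')-T(s,t). \tag{7}$$
2. *There is $c>0$, depending only on the law of $\xi$, such that for $u\le2w$ and $0<\delta\le1$,*
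$$P\{|T(0,u)-m(u)|>\delta nw\}\le2e^{-c\delta^2nw}. \tag{8}$$
3. *If $J\le vM_y$ and $\theta>0$, then*
$$E[e^{-\theta T(0,u)}]\le4^{u+v}e^{nuG(\theta,y)}. \tag{9}$$
4. *Fix $K\ge1$. For a block of level $y$ and scale $v$, for large $n$, and uniformly for $y$ in compact subsets of $(\xi_0,\mu)$,*
$$|m(u)-nyu|\le C_K\sqrt n\,v\qquad(u\le Kv). \tag{10}$$
5. *If $J=vM_y$ and $\xi_0<z<y$, then as $n\to\infty$, uniformly in $v$,*
$$P\{T(0,v)\le nzv\}\ge e^{-nv(I(z)-I(y)+o(1))}. \tag{11}$$

***Proof:*** 1) Take optimal paths for $T(s',t')$ and $T(s,t)$. The coordinatewise minimum and maximum of their switching times give paths on $(s',t]$ and $(s,t']$ with the same combined service. This proves (7). Taking expectations with $(s',s,t,t')=(0,1,u,u+1)$ gives convexity.

2\) Divide the channel variables into $nu$ independent groups, one for each slot and channel index. Each group has one variable per node, and every path uses exactly one variable from it.

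Let $Z$ be the decrease in $T(0,u)$ when one group is set to zero. Then $0\le Z\le\xi'$, where $\xi'$ is the variable of that group on an optimal path for the modified problem. Given the other groups, $\xi'$ has the law of $\xi$.

Reveal the groups one at a time. The martingale difference of $T(0,u)$ at this group equals that of $Z$. By Jensen's inequality and $\log x\le x-1$, its conditional log moment generating function is at most
$$E[e^{|\theta|\xi}-1-|\theta|\xi]\le C\theta^2\qquad(|\theta|\le1).$$
Chernoff's bound gives (8).

3\) The number of paths is $\binom{u+J-1}{u}\le q^{-u}(1-q)^{-J}$ for any $0<q<1$. With $q=1/(2M_y)$, this is at most $2^v4^ue^{nuI(y)}$. Summing over paths proves (9) for $\theta\ge b(y)$. For smaller $\theta$, apply Jensen's inequality to the bound at $b(y)$.

4\) The lower bound follows from (9) at $b(y)$ and Jensen's inequality. For the upper bound, assign disjoint sets of at least $M_y/(4K)$ consecutive nodes to the slots, in order. In each slot, choose the least service in its set.

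Let $S$ be the service of one node in one slot. Tilting to mean $ny'$ and applying Chebyshev's inequality gives
$$P\{S\le ny'+C_1\sqrt n\}\ge e^{-nI(y')-C_1\sqrt n}.$$
With $y'=y+C_2/\sqrt n$ and $C_2$ large, we obtain $P\{S\le ny+C_3\sqrt n\}\ge e^{\sqrt n}/M_y$. Each chosen minimum thus exceeds $ny+C_3\sqrt n$ with probability at most $\exp(-e^{\sqrt n}/(4K))$. By Cauchy–Schwarz, its mean is at most $ny+C_3\sqrt n+1$ for large $n$.

5\) Assign $M_y$ nodes to each slot in the same way. By Cramér's theorem, $p=P\{S\le nz\}=e^{-n(I(z)+o(1))}$. The $v$ minima are independent, and each is at most $nz$ with probability at least $\frac12\min\{1,M_yp\}$. ∎

The next lemma shows that concentration survives the tandem. For a flow $F$, define
$$L_F(\tau,x)=P\{F(0,\ell)<nx\ell\text{ for some }\ell\ge\tau\},$$
$$U_F(\tau,x)=P\{F(-\ell,0)>nx\ell\text{ for some }\ell\ge\tau\}.$$

**Lemma III.2.** *For every $\epsilon>0$ there is $c>0$ such that, for every $K>0$, both $L_{D_H}(Kt,\lambda-\epsilon)$ and $U_{D_H}(Kt,\lambda+\epsilon)$ have upper exponent at most $-cK$.*

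***Proof:*** By rescaling $t$, we may take $K=1$.

*One block.* Consider a block of level $y$ and scale $v\ge\tau$. Write $m'(u)=m(u+1)-m(u)$. By convexity and (10) with $K=3$, both $m'(v)$ and $m'(2v)$ lie in $[n(y-\eta),n(y+\eta)]$ whenever $C/\sqrt n\le\eta\le1$.

Put $\delta=\eta\tau/(4v)$. By (8), the bounds
$$|T(s,s')-m(s'-s)|\le n\delta\max\{2v,|s|,|s'|\}\quad\text{for all }s\le s' \tag{12}$$
fail with probability at most
$$\Delta=\sum_{w\ge2v}2(2w+1)^2e^{-c\delta^2nw}.$$
We claim that
$$\begin{aligned}L_D(\tau,y-2\eta)&\le L_F(v,y+2\eta)+\Delta,\\ U_D(\tau,y+2\eta)&\le U_F(v,y-2\eta)+\Delta.\end{aligned} \tag{13}$$

For the first inequality, assume (12) and that $F(-2v,u)\ge n(y+2\eta)(u+2v)$ for all $u\ge-v$. Let $\ell\ge\tau$, and choose $u$ with $D(\ell)=F(u)+T(u,\ell)$. Note that $2\delta\max\{2v,\ell\}\le\eta\ell$.

If $u\ge-v$, the supporting line of $m$ at $2v$ gives
$$D(0,\ell)\ge F(-2v,u)+T(u,\ell)-T(-2v,0)\ge m'(2v)\ell-n\eta\ell.$$
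If $u<-v$, then (7) gives
$$D(0,\ell)\ge T(u,\ell)-T(u,0)\ge T(-v,\ell)-T(-v,0)\ge m'(v)\ell-n\eta\ell.$$

For the second inequality, assume (12) and that $F(-u,-v)\le n(y-2\eta)(u-v)$ for all $u\ge2v$. Let $\ell\ge\tau$, and choose $u\ge\ell$ with $D(-\ell)=F(-u)+T(-u,-\ell)$.

If $u\ge2v$, then $2\delta u\le\eta(u-v)$, and the supporting line at $v$ gives
$$D(-\ell,0)\le F(-u,-v)+T(-v,0)-T(-u,-\ell)\le m'(v)\ell.$$
If $u<2v$, then
$$D(-\ell,0)\le T(-u,0)-T(-u,-\ell)\le m'(2v)\ell+n\eta\ell.$$
Stationarity of $F$ now gives (13).

*The whole tandem.* Let $\kappa=(R-I(\lambda))/2$. We may take $\epsilon\le1$ so small that $[\lambda-\epsilon,\lambda+\epsilon]\subset(\xi_0,\mu)$ and $I$ varies by at most $\kappa/10$ there. We treat $U$. For $L$, reflect all levels about $\lambda$. Define
$$\tau_k=\lceil te^{(5/4)^k-1}\rceil,\qquad \eta_k=\frac{\epsilon}{20(k+1)^2},\qquad x_k=\lambda+\epsilon-4\sum_{j<k}\eta_j.$$
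Then $x_k\ge\lambda+2\epsilon/3$, and $\eta_k^2\tau_k^2/\tau_{k+2}\ge ct$ for all $k$.

Put $y_*=\lambda+\epsilon/2$ and $V=H/M_{y_*}$. For small $r$ and large $n$, we have $e^{n\kappa}\le V/t\le e^{2nR}$. Choose $N$ with $\tau_{N+1}\le V<\tau_{N+2}$. Then $N=O(\log n)$, so $\eta_N\ge C/\sqrt n$. Also,
$$\tau_N\le2t(V/t)^{4/5}\le2Ve^{-n\kappa/5}.$$

Moving upstream from the egress, cut off blocks $k=0,\dots,N-1$ of level $x_k-2\eta_k$ and scale $\tau_{k+1}$. They contain at most $4Ne^{-n\kappa/10}H\le H/2$ nodes in total. The remaining nodes form block $N$, which has level $y_*$ and a scale in $[\tau_N,\tau_{N+2}]$.

Apply (13) to block $k$ with $\tau=\tau_k$ and $\eta=\eta_k$. Since $y_*+2\eta_N\le x_N$, the inequalities chain to give
$$U_{D_H}(t,\lambda+\epsilon)\le U_A(t,\lambda+2\epsilon/5)+\sum_{k=0}^N\Delta_k.$$
For fixed large $n$ and all large $t$, each $\Delta_k$ is at most $e^{-cnt}$. By (1) and a union bound over window lengths, the same holds for the first term. ∎

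***Proof of Theorem III.1:*** Write $X=D_H(0,t)$. Lemma III.2 shows that $X/(nt)$ concentrates at $\lambda$, so $\underline\Lambda(\theta)\ge\lambda\theta$. By (2), $\overline\Lambda$ is finite, hence continuous.

Every block below consists of the last nodes of the tandem. Its backlog at time zero is
$$Y=F(0)-D(0)=\max_{s\ge0}\{F(-s,0)-T(-s,0)\}.$$
Let $\sigma$ be the least maximizer. From (3) and (7),
$$X\le Y+\min\{F(0,t),T(0,t)\}, \tag{14}$$
$$D(0,\ell)\ge\min\Big\{T(0,\ell),\ \min_{0<u\le\ell}[Y+F(0,u)+T(u,\ell)]\Big\}. \tag{15}$$
The two terms in (15) correspond to a minimizer $u\le0$ or $u>0$ in (3). The input $F$, the block's service up to time zero, and its service afterwards are independent.

If $J\le tM_y$ with $\lambda<y<\mu$, then
$$\overline{\mathsf e}[P\{\sigma>Kt\}]\le-cK\qquad(K>0), \tag{16}$$
$$\lim_{K\to\infty}\overline{\mathsf e}[P\{\sigma\le t/K,\ Y>\epsilon nt\}]=-\infty\qquad(\epsilon>0). \tag{17}$$
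For (16), put $x=(\lambda+y)/2$. The event requires $F(-s,0)>nxs$ or $T(-s,0)\le nxs$ for some $s>Kt$. Apply Lemma III.2 to the first possibility and (9) at $b(y)$ to the second. The event in (17) requires $F(-\lfloor t/K\rfloor,0)>\epsilon nt$. By (2), its exponent is at most $-q\epsilon+\psi(-q)/K$ for every $q>0$.

*Step 1: negative $\theta$.* Take a block of scale $t$ and level $y=\lambda-3\epsilon$, with $I(y)<R$. Fix a large integer $K$. By Lemma III.2, (8) and (10),
$$Y\ge F(-Kt,0)-T(-Kt,0)\ge\epsilon nKt$$
outside an event of exponent at most $-cK$, with $c$ independent of $K$. By (15), $X\ge\min\{T(0,t),Y\}$. Use (9), let $K\to\infty$, and then let $\epsilon\to0$. This gives
$$\overline\Lambda(\theta)\le\psi(-\theta)+I(\lambda)\qquad(\theta<0).$$
At $\theta=-a$ the right side is $-a\lambda$. Convexity therefore settles the interval $[-a,0]$.

For $\theta<-a$, put $z=-\psi'(-\theta)<\lambda$ and take $J=tM_y$ with $y\in(\lambda,\mu)$. By (16) and (17), $Y\le\epsilon nt$ with probability tending to one. Independence, (11) and (14) give
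$$\underline\Lambda(\theta)\ge\theta(z+\epsilon)-I(z)+I(y).$$
Letting $\epsilon\to0$ and $y\downarrow\lambda$ gives $\psi(-\theta)+I(\lambda)$.

*Step 2: a differential inequality.* For $\theta\ge0$ and $x>0$,
$$\overline{\mathsf e}\big[E[e^{\theta X};X>nxt]\big]<\overline\Lambda(\theta)\quad\Longrightarrow\quad\overline\Lambda'(\theta+)\le x. \tag{18}$$
Indeed, replace $\theta$ by $\theta+h$ in the restricted expectation. For small $h>0$, Hölder's inequality between $\theta$ and $\theta+1$ keeps its exponent below $\overline\Lambda(\theta)$. The event $X\le nxt$ contributes an exponent of at most $\overline\Lambda(\theta)+hx$. This proves (18). With Lemma III.2, it gives $\overline\Lambda'(0+)=\lambda$.

We next prove that, for $\theta>0$ and $\lambda<y<\mu$,
$$\overline\Lambda(\theta)+G(\theta,y)<0\quad\Longrightarrow\quad\overline\Lambda'(\theta+)\le y. \tag{19}$$
Take a block of level $y$ and scale $t$, and consider $E[e^{\theta X};X>n(y+2\epsilon)t]$. By (2) and Cauchy–Schwarz, we can fix $K$ so large that the events in (16) and (17) contribute a negative exponent.

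On the remaining event, either $t/K<\sigma\le Kt$, or $\sigma\le t/K$ and, by (14), $T(0,t)>n(y+\epsilon)t$. When $\sigma=s$, (14) also gives
$$e^{\theta X}\le e^{\theta F(-s,t)}e^{-\theta T(-s,0)}.$$
By independence and (9), the expectation of the right side is at most
$$\exp\big\{nt\overline\Lambda(\theta)+ns[\overline\Lambda(\theta)+G(\theta,y)]+o(nt)\big\},$$
uniformly for $s\le Kt$.

For $s>t/K$, the negative bracket lowers the exponent by a fixed amount. For $s\le t/K$, the independent event $T(0,t)>n(y+\epsilon)t$ does so, by (8) and (10). There are only $O(t)$ values of $s$. Thus (18) applies with $x=y+2\epsilon$, and (19) follows.

*Step 3: upper bounds for positive $\theta$.* Let $\alpha(\theta)=\overline\Lambda(\theta)/\theta$. Suppose that $\alpha(\theta)<-\psi'(\theta)$. For $y$ between these two values, $G(\theta,y)=-\theta y$, so (19) gives $\overline\Lambda'(\theta+)\le\alpha(\theta)$. Convexity then makes $\overline\Lambda$ linear on $[0,\theta]$, and hence $\alpha(\theta)=\lambda$.

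At every $\theta\in(0,a)$, therefore, either $\alpha(\theta)=\lambda$ or $\alpha(\theta)\ge-\psi'(\theta)>\lambda$. Since $\alpha$ is continuous and $\alpha(0+)=\lambda<\mu$, the first alternative holds throughout. This settles $[0,a]$.

For $\theta\ge a$, we have $-\overline\Lambda(\theta)-\psi(\theta)\le I(\lambda)$. Wherever the left side is positive, (19) gives
$$\overline\Lambda'(\theta+)\le I^{-1}\big(-\overline\Lambda(\theta)-\psi(\theta)\big).$$
The function $I^{-1}$ is locally Lipschitz on $(0,I(\lambda)]$. Comparison with (4) and continuity give $\overline\Lambda\le\Lambda$ on $[a,\theta^*]$.

For $\theta>\theta^*$, use the last node alone as the block, and discard $\sigma>Kt$ as in Step 2. On $\sigma=s$, (2) and (14) give
$$e^{\theta X}\le e^{(\theta-\theta^*)S_H(0,t)}\,e^{\theta^*F(-s,t)}\,e^{-\theta^*S_H(-s,0)}.$$
The factors are independent, and $\Lambda(\theta^*)+\psi(\theta^*)=0$. Summing over $s\le Kt$ gives $\overline\Lambda(\theta)\le\psi(\theta^*-\theta)+\Lambda(\theta^*)$.

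*Step 4: lower bounds for $\theta>a$.* Define the cost of a burst of rate $x$ by
$$\Gamma(x)=-\inf_{\epsilon>0}\underline{\mathsf e}\big[P\{D_H(0,\ell)\ge nx\ell-\epsilon nt\text{ for all }0\le\ell\le t\}\big].$$
Then $\underline\Lambda(\theta)\ge\theta x-\Gamma(x)$ for $\theta>0$. Lemma III.2 with small $K$ gives $\Gamma(\lambda)=0$.

A block can make a burst faster by holding back its beginning. Let $\xi_0<z<x<x'<\mu$ with $x\ge\lambda$, and put $\gamma=(x'-x)/(x-z)$. We claim that
$$\Gamma(x')\le(1+\gamma)\Gamma(x)+\gamma[I(z)-I(x')]. \tag{20}$$
Take $s=\lceil\gamma t\rceil$ and $J=sM_{x'}$. The following three events are independent.

- $F(-s,u)\ge nx(u+s)-\epsilon nt$ for all $-s\le u\le t$. Its lower exponent is at least $-(1+\gamma)\Gamma(x)$.
- $T(-s,0)\le nzs$. By (11), its lower exponent is at least $-\gamma[I(z)-I(x')]$.
- $T(u,\ell)\ge nx'(\ell-u)-\epsilon nt$ for all $0\le u\le\ell\le t$. By (9) at $b(x')$, its probability tends to one.

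On their intersection, for $0<u\le\ell\le t$,
$$\begin{aligned}Y+F(0,u)+T(u,\ell)&\ge F(-s,u)-T(-s,0)+T(u,\ell)\\&\ge nx'\ell+n[(x-z)s-(x'-x)u]-2\epsilon nt.\end{aligned}$$
The bracket is nonnegative, so (15) proves (20).

Fix $\theta\in(a,\theta^*)$ and a uniform grid $a=\theta_0<\dots<\theta_N=\theta$ of mesh $h$. Put
$$x_i=\Lambda'(\theta_i),\qquad g_i=\theta_ix_i-\Lambda(\theta_i),\qquad z_i=-\psi'(\theta_{i+1})<\lambda.$$
Apply (20) to $(z_i,x_i,x_{i+1})$, and call the corresponding ratio $\gamma_i$. Equation (4) gives
$$I(z_i)-I(x_{i+1})=\theta_{i+1}(x_{i+1}-z_i)-g_{i+1}.$$
Also, $\gamma_i(x_{i+1}-z_i)=(1+\gamma_i)(x_{i+1}-x_i)$, and convexity gives $g_{i+1}-g_i\ge\theta_i(x_{i+1}-x_i)$. The errors $d_i=\Gamma(x_i)-g_i$ therefore satisfy
$$d_0=0,\qquad d_{i+1}\le(1+\gamma_i)\big[d_i+h(x_{i+1}-x_i)\big].$$
By (5), $x_{i+1}-x_i\le h(x_{i+1}-z_i)/b(x_N)$. Hence $\gamma_i/(1+\gamma_i)\le h/b(x_N)$, and $\prod_i(1+\gamma_i)$ stays bounded as $h\to0$. It follows that $d_N\le Ch$, so
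$$\Gamma(\Lambda'(\theta))\le\theta\Lambda'(\theta)-\Lambda(\theta). \tag{21}$$
Thus $\underline\Lambda\ge\Lambda$ on $(a,\theta^*)$, and also at $\theta^*$ by monotonicity.

Finally, let $\theta>\theta^*$. Put $x'=-\psi'(\theta^*-\theta)>\mu$ and $z=-\psi'(\theta^*)$. Repeat the construction with a single node, requiring service at most $nz$ in each slot of $(-s,0]$ and at least $nx'$ in each slot of $(0,t]$. Cramér's theorem gives
$$\Gamma(x')\le(1+\gamma)\Gamma(x)+\gamma I(z)+I(x').$$
Let $x\uparrow\mu$. Use (21) and the identity $\theta^*\mu-\Lambda(\theta^*)+I(z)=\theta^*(\mu-z)$ to obtain
$$\Gamma(x')\le\theta^*x'-\Lambda(\theta^*)+I(x').$$
Hence $\underline\Lambda(\theta)\ge\Lambda(\theta^*)+\psi(\theta^*-\theta)$. ∎

***Proof of Corollary III.1:*** 1) Feed the tandem at constant rate $n\lambda$, and let $B_H$ be its total backlog. Summing over paths gives
$$E[e^{aB_H}]\le(1-e^{-nI(\lambda)})^{-H},$$
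so $E[B_H]\le CHe^{-nI(\lambda)}$.

Average over $h\le H$ the joint laws of the input increments, service increments, backlog process and output increments at node $h$. By this bound and (2), a subsequence converges weakly as $H\to\infty$, with uniformly integrable increments. The limit is a stationary queue with i.i.d. service independent of its input. Its input $A$ and its output have the same law, with mean rate $n\lambda$. Its backlog $Q$ satisfies $E[Q]\le Ce^{-nI(\lambda)}$.

The queue recursion gives
$$E[(A(0,1)-n(\lambda+\epsilon))^+]\;P\{S_1(0,1)\le n(\lambda+\epsilon)\}\le E[Q].$$
By Cramér's theorem, the first factor tends to zero for every small $\epsilon>0$. Since the mean is $n\lambda$, we get $E|A(0,1)/n-\lambda|\to0$. The long-run rate $\rho=\lim_tA(0,t)/t$ therefore satisfies $E|\rho/n-\lambda|\to0$.

Input and output have the same $\rho$, because the backlog is finite and stationary. When $\rho<n\mu$, that backlog is the unique stationary solution [13]. Conditioning on almost any such value of $\rho$ gives a fixed point, and we can choose the value to be $n\lambda+o(n)$.

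2\) Suppose that such fixed points exist for infinitely many $n$. They satisfy (1), so Theorem III.1 applies along this subsequence. Since the increments of $D_H$ have the law of those of $A$, the exponent of $E[e^{aA(0,t)}]$ is $a\lambda$.

With $a_n=b(\lambda_n)$, however, the large deviation lower bound gives
$$\liminf_{t\to\infty}\frac1{nt}\log E[e^{aA(0,t)}]\ge\psi(a_n-a)-\psi(a_n).$$
The right side tends to $-\psi(a)=a\lambda+I(\lambda)>a\lambda$, a contradiction. ∎

To see the size of the effect, take the Poisson example of [2] at utilization $0.7$. Each node offers Poisson service of mean $n$ per slot, and the input is Poisson with mean $0.7n$. Then
$$\psi(\theta)=e^{-\theta}-1,\qquad a=-\log0.7\approx0.357,\qquad I(\lambda)\approx0.050.$$
Equation (5) becomes $y'=(y-e^{-\theta})/\log(1/y)$. The last entry below comes from integrating it numerically.

| | Ingress | Limit at the egress |
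|---|---|---|
| Effective bandwidth per channel at $a$ | $0.841$ | $0.7$ |
| Value of $\theta$ at which it meets the effective capacity | $0.357$ | $\approx0.68$ |

In continuous time, Burke's theorem would make the two columns equal. The slotted tandem with Poisson increments thus differs from the M/M/1 tandem already in its exponents.

## IV. Conclusions

For many-channel nodes and inputs satisfying (1), we found the limiting effective bandwidth after about $te^{nR}$ nodes, for every finite $R>I(\lambda)$. It depends only on the channel law and the mean input rate. It differs from the tilted effective bandwidth, which disproves the conjecture of [6] for large $n$.

The disproof needs no regularity assumption on fixed points. The exact formula also describes any sequence of fixed points that satisfies (1), but we have not proved that they do. We have also not determined the least $n$ at which the conjecture fails.
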